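# The Price of Planning from a Pilot: Tight Overhead Exponents for Top-$k$ Retention over Large Taxonomies

Claude

*Autonomous unpublished manuscript*

## Abstract

A table too large for one language-model call can be categorized in chunks: each chunk reports its $r$ most frequent categories, and the summed reports estimate the global top $k$. Xie et al. (2026) choose $r$ from a one-call pilot sample. On six populations with 20 categories, their choice is within one of the oracle's. We determine how well any pilot-based planner can do as the number $C$ of categories grows.

We use their fixed-taxonomy model with fixed $k$, polynomial chunk size $n\ge C\ln^2C$, a growing number $B=C^{\beta+o(1)}$ of chunks, and top-$k$ categories of at least half the average frequency. A planner must meet a fixed recovery target above $3/4$ on every such table with a unique top $k$. Its overhead is the worst-case median ratio of its budget to the smallest sufficient budget.

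With a one-call pilot, the optimal overhead is $C^{1-o(1)}$, the same exponent as retaining everything. With a fixed number $s$ of pilot calls and $\beta=0$, it is
$$C^{\,2/(1+\sqrt{4s-3})+o(1)}.$$
We give the exact exponent for every fixed $s$ and every $\beta$. Under random tie-breaking, we also give it for growing pilots of $C^{\sigma+o(1)}$ calls with $\sigma<\beta$. The lower bounds hold for arbitrary reducers, and explicit planners attain them with plain summation.

## 1 Introduction

Finding the main themes of a text column is a routine analytical request. Suppose an analyst wants the five most common issues in a large collection of support tickets. TADA-Agent (Xie et al., 2026) shuffles the tickets, divides them into chunks, keeps $r$ candidate categories per chunk, and consolidates the candidates. A small $r$ can lose a leading issue. A large $r$ lengthens every local output and the input to consolidation.

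Xie et al. analyze an idealized version of this pipeline, with fixed labels and exact counts. Their sufficient condition for recovery is vacuous at their operating points, so they select $r$ by a bootstrap on a pilot sample. In their controlled study, the pilot has the size of one chunk and overshoots the oracle budget by at most one. We ask whether a guarantee of this kind is possible for any rule that reads a pilot.

The first obstacle is that a pilot can miss a clear leader. When many issues are equally common, some of them look prominent by chance. A table with a real leader, which needs a short list, then resembles a table without one, which needs a long list.

The second obstacle is that the full run sees more data than the pilot. A leader may be identifiable from the few chunks that report it. A planner that cannot exclude a near tie must nevertheless retain that category in almost every chunk.

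We show that these two obstacles determine the optimal overhead, up to a factor $C^{o(1)}$. Under the assumptions in the abstract, made precise in Section 3.1, our contributions are:

**1. The exact exponent for a fixed number of pilot calls.** One call gives exponent $1$. With $C^{o(1)}$ chunks, two calls give $(\sqrt5-1)/2$, three give $1/2$, and seven give $1/3$.

**2. The exact exponent for growing pilots.** Under random tie-breaking, a growing pilot of $C^{\sigma+o(1)}$ calls with $\sigma<\beta$ gives exponent $1-(1-\sqrt\beta-\sqrt{\beta-\sigma})_+^2$. This equals $1$ whenever there are at least as many chunks as categories.

**3. Matching planners.** The upper bounds use a few counts and order statistics of the pilot. They require no simulation.

## 2 Related Work

### 2.1 Local Retention and Distributed Top-$k$

The closest work is Xie et al. (2026), from which we take the pipeline and the planning objective. Their theorem bounds the probability that a leading category is ever dropped, and part (i) of our Proposition 5 reuses that argument. They do not prove a guarantee for their planner or a lower bound for planning.

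The length of local lists also arises in distributed keyword aggregation (Yoshida et al., 2012). Fagin et al. (2003) give instance-optimal algorithms that read sorted lists to an adaptive depth, and Theobald et al. (2004) stop such scans using probabilistic estimates. Hübschle-Schneider et al. (2015) use a sample to nominate frequent objects, which they then count exactly. Our planner must commit to one depth before any chunk is processed. We know of no earlier bound on the optimal overhead of this commitment.

### 2.2 Selection and Sparse Mixtures

Subset selection asks for a set that contains the best population with high confidence (Gupta and Nagel, 1967; Kim and Ramdas, 2025; Painsky, 2025). Hall and Miller (2009) show that the ordinary bootstrap can be inconsistent for ranks. Our target is different: the list length needed on future samples, compared with an oracle that knows the table.

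Hiding an elevated coordinate among many null coordinates, and proving this by a truncated second moment, are standard in sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004). Forcing a uniformly valid procedure to be conservative on an easy instance is familiar from confidence intervals (Low, 1997). We borrow these ideas. The new steps are to balance the cost of hiding a leader against the budget that it saves, and to show that this balance is optimal.

## 3 Pilot Planning and Its Overhead

This section defines the planning problem and states the two theorems. Section 4 identifies sufficient and insufficient budgets. Sections 5 and 6 prove the lower and upper bounds.

### 3.1 Tables, Budgets, and Planners

**Retention.** A table $X$ has $N=Bn$ rows, each in one of $C$ categories. Category $j$ has $N_j$ rows and support $p_j=N_j/N$. In the analysis we index the categories so that $p_1\ge\dots\ge p_C$.

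The rows are partitioned uniformly at random into $B$ chunks of size $n$. Let $A_b(j)$ be the count of $j$ in chunk $b$. Each chunk reports its $r$ largest counts with their labels. The reducer adds the reported counts into scores $S_j$ and returns the $k$ categories with the largest scores.

Ties follow either a fixed order of the labels or *random tie-breaking*. The latter gives each category an independent uniform priority in each chunk and at the reducer.

**Standing assumptions.** Fix $k\ge1$, $\delta\in(0,1/4)$ and $\beta\ge0$. Let $C\to\infty$, write $L=\ln C$ and $\gamma=\sqrt\beta$, and assume
$$CL^2\le n\le C^{O(1)},\qquad B\to\infty,\qquad B=C^{\beta+o(1)}.$$
A table is *admissible* if $p_k>p_{k+1}$ and $p_k\ge1/(2C)$. The second condition is automatic for $k=1$.

**Planning.** Let $R_X(r)$ be the probability of returning the true top-$k$ set. The oracle budget is
$$r^\star(X)=\min\{r\ge k:R_X(r)\ge1-\delta\}.$$
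An *$s$-call planner* knows $C,n,B,k,\delta$. It sees the labels of $sn$ rows sampled without replacement, independently of the partition, and outputs a possibly random $\widehat r\in\{k,\dots,C\}$.

The planner is *reliable* if $\mathbb E\,R_X(\widehat r)\ge1-\delta$ on every admissible table. Its *overhead* is the least $\lambda$ such that $\Pr(\widehat r\le\lambda r^\star(X))\ge1/2$ on every admissible table. Let $\Gamma(s)$ be the infimum of the overheads of reliable planners. Retaining everything shows that $\Gamma(s)\le C/k$.

### 3.2 A Fixed Number of Pilot Calls

Write $x_+=\max(x,0)$ and define
$$G(y,w)=y^2-(y-w)_+^2,\qquad h_\gamma(t)=\bigl(st^2-(t+\gamma)^2\bigr)_+,$$
$$\rho(s,\gamma)=\max_{0\le t\le1/\sqrt s}G\Bigl(\sqrt{1-h_\gamma(t)},\;t+2\gamma\Bigr).$$

**Theorem 1 (Fixed pilots).** *Under the standing assumptions, for either tie rule and every fixed integer $s\ge1$,*
$$\Gamma(s)=C^{\rho(s,\gamma)+o(1)}.$$
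*In particular, $\rho(s,\gamma)=1$ if $s=1$ or $\beta\ge1/4$, and*
$$\rho(s,0)=\frac{2}{1+\sqrt{4s-3}}.$$

The special values follow from the definition. We always have $\rho\le1$, and equality is attained at $t=1$ when $s=1$ and at $t=0$ when $\gamma\ge1/2$.

For $\gamma=0$, we maximize $2ty-t^2$ subject to $y^2+(s-1)t^2=1$ and $0\le t\le y$. Let $\lambda\in(0,1]$ solve $(s-1)\lambda^2+\lambda=1$. Then
$$\lambda-(2ty-t^2)=(\lambda y-t)^2/\lambda,$$
so the maximum is $\lambda$.

### 3.3 Growing Pilots

**Theorem 2 (Growing pilots).** *Under the standing assumptions and random tie-breaking, let $s\to\infty$ with $s=C^{\sigma+o(1)}$ and $0\le\sigma<\beta$. Then*
$$\Gamma(s)=C^{\,1-\left(1-\sqrt\beta-\sqrt{\beta-\sigma}\right)_+^2+o(1)}.$$

Both lower bounds remain valid if the planner may use any reducer that sees the reports and the pilot labels, while the oracle still uses summation.

## 4 Rank Profiles and Sufficient Budgets

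We write $f\lesssim g$ for $f\le C^{o(1)}g$, and $f\approx g$ when both directions hold. "With high probability" means with probability $1-o(1)$. All estimates are uniform over the tables and budgets under discussion. The three numbered statements in this section are proved in the appendices.

### 4.1 Heights

A square-root scale equalizes the sampling noise. In a sample of $un$ rows, with $u\in\{1,s\}$, a count $c$ has *height* $\sqrt{2c/(uL)}$. The *true height* of category $j$ is $\ell_j=\sqrt{2np_j/L}$. Admissibility gives $\ell_k\ge\sqrt L$.

**Lemma 3 (Height tails).** *Let $Z_j$ be the height of $j$ in a sample of $un$ rows, and let $w\ge0$.*

*(a) Both $\Pr(Z_j\ge\ell_j+w)$ and $\Pr(Z_j\le\ell_j-w)$ are at most $C^{-uw^2/2}$.*

*(b) Suppose $u$ is fixed, $w=O(1)$, $p_j\le2/L$ and $np_j\ge L^2/4$. Then both probabilities are $\approx C^{-uw^2}$. A single count of height $\ell_j\pm w$ has probability $\approx(unp_j)^{-1/2}C^{-uw^2}$.*

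**Lemma 4 (Regularity).** *For any table, the following hold with probability $1-C^{-\omega(1)}$.*

*(a) Every height in every chunk is within $L^{1/4}$ of the corresponding true height.*

*(b) For every chunk and every $x$, the number of categories of height at least $x$ lies in $[E/2-L^2,\,2E+L^2]$, where $E$ is its expectation. The same holds, for every category and every $x$, for the number of chunks where its height is at least $x$, and for the number where it is below $x$.*

Let $K_b(x)$ be one plus the number of categories of height at least $x$ in chunk $b$. Define $K_0(x)$ in the same way from the first $n$ pilot rows, which have the law of a chunk. The *rank profile* is $F(x)=\mathbb E K_1(x)$. By Lemma 4, with probability $1-C^{-\omega(1)}$, we have $K_b(x)\approx F(x)$ for all $b\ge0$ and all $x$.

Put $\mu=np_k$. On the event of Lemma 4, top-$k$ categories have counts at least $\mu/2$. Categories of true height at most $\ell_k+1$ have counts at most $2\mu$.

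**Concentrated tables.** If $p_k>1/L$, a chunk has at most $2L$ counts of size at least $\mu/2$. Hence every $r\ge2L$ succeeds with high probability, and $K_0(x)\le1+2L$ for $x\ge\ell_k-O(1)$.

**Diffuse tables.** Call an admissible table *diffuse* if $p_k\le1/L$. For such a table and $x=\ell_k+O(1)$,
$$F(x)\approx1+\sum_jC^{-(x-\ell_j)_+^2}.\tag{1}$$
This follows from Lemma 3(b) for categories with $|x-\ell_j|\le3$, and from Lemma 3(a) for the rest.

For $0\le y\le1$ and bounded $w\ge0$, it implies the growth bound
$$F(x-w)\lesssim C^{G(y,w)}\bigl(F(x)+C^{1-y^2}\bigr).\tag{2}$$
Indeed, $G$ is nondecreasing in its first argument, so each term with $x-\ell_j<y$ grows by a factor at most $C^{G(y,w)}$. After the shift, the other terms sum to at most $C^{1-(y-w)_+^2}$.

Taking $y=1$ gives $F(x-w)\lesssim C^{G(1,w)}F(x)$. In particular, moving a threshold by $O(\varepsilon)$ changes $F$ by a factor at most $C^{O(\varepsilon)}$.

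### 4.2 Which Budgets Recover the Top $k$

Define the gap $D$ and the exponent $a\ge0$ by
$$D=\min(1,\ell_k-\ell_{k+1}),\qquad C^{a^2}=\max(1,BD^2).$$
Thus $a\le\gamma+o(1)$. Informally, resolving the gap takes about $D^{-2}$ reports of category $k$, and a cutoff at height $\ell_k+a$ provides that many.

**Proposition 5 (Budget thresholds).** *Let $X$ be diffuse, fix $\varepsilon>0$, and let $k\le r\le C$.*

*(i) If $r\ge C^\varepsilon F(\ell_k-\gamma-\varepsilon)$, then $R_X(r)=1-o(1)$.*

*(ii) If $r\le C^{-\varepsilon}F(\ell_k+\gamma+\varepsilon)$, then with high probability category $k$ is never reported, and $R_X(r)=o(1)$.*

*(iii) Suppose $\beta>0$, and either ties are random or $D$ is bounded below by a positive constant. If $C^\varepsilon F(\ell_k+a-\varepsilon)\le r\le F(\ell_k-D+\varepsilon)$, then $R_X(r)=1-o(1)$.*

*(iv) Suppose $\beta>0$ and ties are random. If $r\le C^{-\varepsilon}F(\ell_k+a+\varepsilon)$, then $R_X(r)\le1/2+o(1)$.*

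## 5 Tables That Force a Large Budget

Each lower bound pairs an easy table with a nearly tied table that has almost the same pilot distribution. We first bound the budget that a near tie requires.

### 5.1 The Cost of a Near Tie

**Lemma 6.** *Let $Q^+$ and $Q^-$ be admissible tables with different top-$k$ sets. Suppose $Q^-$ is obtained by moving two rows from the rank-$k$ category $i$ of $Q^+$ to a category $z$. In $Q^+$, assume that $N_z=(1/2+o(1))N_i$ and that every category except $z$ has true height $\ell_k+O(1)$.*

*Fix $\varepsilon>0$, let $s=o(B)$, and set $r_0=C^{-\varepsilon}F(\ell_k-\gamma+\varepsilon)$, computed for $Q^+$. Every reliable planner, with any reducer, satisfies*
$$\Pr\nolimits_{Q^+}(\widehat r\le r_0)\le2\delta+o(1).$$

**Proof.** The hypotheses give $p_k=(1+o(1))/C$, so $Q^+$ is diffuse. Fix $r\le r_0$.

With high probability, $i$ has height below $\ell_k-\gamma+\varepsilon$ in some chunk. If $\varepsilon>\gamma$, the first chunk suffices. Otherwise the expected number of such chunks is $\approx C^{\beta-(\gamma-\varepsilon)^2}$, and Lemma 4 applies. By the choice of $r_0$, such a chunk does not report $i$. Also, $z$ has the smallest count in every chunk by a diverging margin. Since $r<C$, it is never reported.

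Fix the tie priorities. Take a count array that has these properties and satisfies Lemma 4(a). In the first chunk $b$ that omits $i$, move two rows from $i$ to $z$. The result is an array for $Q^-$ with the same reports. This map is injective, because the reports determine $b$.

An array $A$ has probability
$$\frac{(n!)^B\prod_jN_j!}{N!\prod_{b,j}A_b(j)!}.$$
The map therefore multiplies its probability by
$$\frac{(N_z+1)(N_z+2)}{N_i(N_i-1)}\cdot\frac{A_b(i)(A_b(i)-1)}{(A_b(z)+1)(A_b(z)+2)}=1+o(1).$$
Hence the laws of the reports under $Q^+$ and $Q^-$ are $o(1)$ apart in total variation. The pilot laws are at most $2s/B=o(1)$ apart, since this bounds the chance of sampling a changed row.

The correct answers differ. The two overall success probabilities thus sum to at most $2-\Pr_{Q^+}(\widehat r\le r_0)+o(1)$. Reliability requires this sum to be at least $2-2\delta$. ∎

### 5.2 Hiding a Leader: The Lower Bound in Theorem 1

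Hiding a lead of height $t$ from the pilot takes about $C^{st^2}$ competitors. These competitors also fill local lists and raise the oracle's budget to about $C^{h_\gamma(t)}$. We place all remaining categories as high as possible without raising that budget further.

**Construction.** Fix $0<t<1/\sqrt s$ and a small $\varepsilon>0$ with $st^2+\varepsilon<1$. Set
$$h=h_\gamma(t),\qquad y=\sqrt{1-h},\qquad d=(y-t-\gamma)_+,\qquad q=\lceil1/\varepsilon\rceil+2.$$
For an integer $M$, put $\ell=\sqrt{2M/(BL)}$. The base table has three parts:

- a *cover* of $W=\lceil C^{st^2+\varepsilon}\rceil$ categories of size $M$;
- a *sink* $z$ of size $\lfloor M/2\rfloor$;
- a *crowd* of the remaining $(1-o(1))C$ categories, each of size $BL(\ell-d)^2/2+O(1)$.

Let $g$ be a multiple of $q$ with $M+g=BL(\ell+t)^2/2+O(1)$. Choose $M$ so that the base table has $N-kg$ rows. This is possible because a unit step in $M$ changes the total by $O(C)$, and the crowd can absorb such a remainder. Then $M=(1+o(1))N/C$.

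Form $P$ by adding $g$ rows to each of $k$ distinct random cover categories. Form $Q$ by adding $g/q$ rows to each of $kq$ distinct random cover categories. Both tables have $N$ rows.

**The pilot laws agree.** Consider one of these additions, of $g'\le g$ rows to a uniformly random untouched cover category $J$. Intermediate tables have $N-O(g)$ rows. This changes true heights by only $O(\ell g/N)=o(1)$.

For a given $J$, let $\Lambda_J$ be the likelihood ratio of the pilot after the addition to the pilot before it. It is a constant times
$$\binom{M+g'}{c_J}\Big/\binom M{c_J},$$
where $c_J$ is the pilot count of $J$. It is therefore increasing in $c_J$ and equals the ratio of the two marginal probabilities of $c_J$. By Lemma 3, after the addition we have
$$\Lambda_J\le\tau:=C^{st^2+\varepsilon/2}$$
with high probability.

Under the law before the addition, $\min(\Lambda_J,\tau)$ consequently has mean $1-o(1)$ and second moment at most $\tau$. These variables have nonpositive covariances, by negative association of the pilot counts (Appendix A). Their average over $J$ has variance $O(\tau/W)=o(1)$.

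The total variation distance is $\mathbb E(1-\operatorname{avg}_J\Lambda_J)_+$, which is therefore $o(1)$. There are boundedly many additions. Hence the pilot laws of $P$ and $Q$, averaged over the chosen categories, are $o(1)$ apart.

**The table $P$ needs a small budget.** In $P$ we have $\ell_k=\ell+t+o(1)$, $D=t+o(1)$ and $a=\gamma+o(1)$. Since $t+\gamma+d\ge y$, Equation (1) gives
$$F(\ell_k+\gamma)\lesssim1+C^{st^2+\varepsilon-(t+\gamma)^2}+C^{1-y^2}\lesssim C^{h+\varepsilon}.$$
If $\beta=0$, Proposition 5(i) gives $r^\star(P)\le C^{h+O(\varepsilon)}$.

If $\beta>0$, part (iii) gives the same bound. Its upper condition on $r$ holds for small $\varepsilon$, because $F(\ell_k-D+\varepsilon)\gtrsim C^{1-(d+\varepsilon)^2}$ and $1-d^2>h$.

**The planner selects a large budget.** The raised categories of $Q$ have a common size $M'$. Give $k-1$ of them size $M'+3$, one category $i$ size $M'+2$, and another size $M'+1$. Take the required $3k$ rows from a further raised category. Call this table $Q^+$, and obtain $Q^-$ by moving two rows from $i$ to the sink.

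These tables satisfy Lemma 6. Category $i$ has true height $\ell+t/q+o(1)$, so the crowd alone gives
$$r_0\ge C^{1-(d-\gamma)_+^2-O(\varepsilon)}.$$
Changing $3k$ rows changes the pilot law by $O(s/B)=o(1)$. Averaging Lemma 6 over the chosen categories shows that some realization of $P$ has
$$\Pr\nolimits_P(\widehat r\le r_0)\le2\delta+o(1)<1/2.$$
The overhead is thus at least $r_0/r^\star(P)$, whose exponent is at least
$$1-h-(y-t-2\gamma)_+^2-O(\varepsilon)=G(y,t+2\gamma)-O(\varepsilon).$$
Let $\varepsilon\to0$ and take the supremum over $t$. By continuity, this supremum is $\rho(s,\gamma)$. ∎

### 5.3 Hiding a Gap: The Lower Bound in Theorem 2

Put $a_0=\sqrt{\beta-\sigma}$ and $d=\max(1-a_0,\varepsilon)<1$, with $\varepsilon$ small. Choosing $M$ as before, build a table of $N$ rows with:

- $k-1$ categories at true height $\ell+1+o(1)$;
- two categories $i,i'$ of size $M$, at true height $\ell$;
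- a sink $z$ of size $\lfloor M/2\rfloor$;
- a crowd of all remaining categories at true height $\ell-d+o(1)$.

Form $Q^+$ by moving one row from $z$ to $i$, and form $Q^-$ by instead moving one row from $i$ to $z$. Lemma 6 applies with $r_0\ge C^{1-(d-\gamma)_+^2-O(\varepsilon)}$.

Form $P$ by moving $g=\lceil B\ell/\sqrt s\rceil$ rows from $z$ to $i$. Its gap is $D=(1+o(1))/(L\sqrt s)$, so $a=a_0+o(1)$. By (1),
$$F(\ell_k+a-\varepsilon)\lesssim C^{2\varepsilon},\qquad F(\ell_k-D+\varepsilon)\gtrsim C^{1-(d+\varepsilon)^2}.$$
Proposition 5(iii) gives $r^\star(P)\le\lceil C^{4\varepsilon}\rceil$.

It remains to compare the pilots. Moving one row from $i$ to $z$ multiplies the probability of a pilot count vector $c$ by
$$\frac{1-c_i/N_i}{1-c_z/(N_z+1)}.$$
The two fractions $c_i/N_i$ and $c_z/(N_z+1)$ have mean $s/B+O(1/M)$ and standard deviation $O(\sqrt{s/(BM)})$. The denominator exceeds $1/2$ except with probability $C^{-\omega(1)}$. One move therefore changes the pilot law by $O(\sqrt{s/(BM)})$ in total variation.

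Fewer than $g$ moves lead from $P$ to $Q^+$, for a total distance of $O(L^{-1/2})$. As in Section 5.2, the overhead is at least
$$r_0/r^\star(P)\ge C^{G(1,\gamma+a_0)-O(\varepsilon)}.$$
Let $\varepsilon\to0$. ∎

## 6 Matching Planners

Fix a small $\varepsilon>0$, and let $Y$ be the $k$-th largest pilot height. By Lemma 3(a), with high probability all pilot heights are within $3/\sqrt s$ of the true heights. Applying that lemma to the top $k$ categories alone also gives $Y\ge\ell_k-o(1)$.

We work on these events and on the event $K_0\approx F$. All budgets below are rounded up and capped at $C$. Both planners recover the top $k$ with probability $1-o(1)$, so they are reliable for large $C$.

### 6.1 The Upper Bound in Theorem 1

Put $\gamma'=\gamma+\varepsilon$ and select
$$\widehat r=C^{\rho(s,\gamma')+2\varepsilon}\,K_0(Y+\gamma').$$
On a concentrated table, this budget exceeds $2L$ and is $\lesssim C^{\rho(s,\gamma')+2\varepsilon}$. We may therefore assume that the table is diffuse.

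**Overhead.** Proposition 5(ii) gives
$$K_0(Y+\gamma')\lesssim F(\ell_k+\gamma+\varepsilon/2)\le C^{\varepsilon/2}r^\star.$$
Hence $\widehat r/r^\star\le C^{\rho(s,\gamma')+3\varepsilon}$.

**Reliability.** Put $t=(Y-\ell_k)_+$. We claim that, with high probability,
$$st^2\le1+o(1),\qquad F(\ell_k+t+\gamma')\gtrsim C^{h_{\gamma'}(t)}.\tag{3}$$
Both statements are trivial if $t=0$.

Let $H(x)$ be the expected number of categories $j\ge k$ with pilot height at least $x$. The event $Y\ge x$ requires at least one such category. Markov's inequality, applied at the least attainable height with $H(x)<1/L$, shows that $H(Y)\ge1/L$ with probability at least $1-1/L$.

If $t>0$, Lemma 3 then gives
$$\sum_{j\ge k}C^{-sw_j^2}\gtrsim1,\qquad\text{where }w_j=\ell_k+t-\ell_j\ge t.$$
There are at most $C$ terms, so $st^2\le1+o(1)$.

The function $h_{\gamma'}$ is convex, nonnegative and zero at $0$. It is therefore nondecreasing on $[0,\infty)$. If $h_{\gamma'}(t)>0$, then $sw_j^2-(w_j+\gamma')^2\ge h_{\gamma'}(t)$ for every $j\ge k$. By (1),
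$$F(\ell_k+t+\gamma')\gtrsim\sum_{j\ge k}C^{-(w_j+\gamma')^2}\gtrsim C^{h_{\gamma'}(t)}.$$
If $h_{\gamma'}(t)=0$, the bound in (3) holds because $F\ge1$. This proves (3).

Now apply (2) with $y=\sqrt{1-h_{\gamma'}(t)}$ and $w=t+2\gamma'$. By (3) and continuity in $t$,
$$F(\ell_k-\gamma')\lesssim C^{\rho(s,\gamma')}F(\ell_k+t+\gamma')\lesssim C^{\rho(s,\gamma')}K_0(Y+\gamma').$$
Thus $\widehat r$ either equals $C$ or satisfies Proposition 5(i). Since $\rho$ is continuous in $\gamma$, letting $\varepsilon\to0$ completes the proof of Theorem 1. ∎

### 6.2 The Upper Bound in Theorem 2

Compute $\widehat D$ and $\widehat a$ from the sorted pilot heights, using the formulas for $D$ and $a$. Then $Y=\ell_k+o(1)$ and $|\widehat D-D|\le6/\sqrt s$. Define
$$r_1=C^{2\varepsilon}K_0(Y+\widehat a-2\varepsilon),\qquad r_2=C^{2\varepsilon}K_0(Y-\gamma-2\varepsilon).$$
Select $r_1$ if both
$$\widehat D\ge12/\sqrt s\qquad\text{and}\qquad K_0(Y+2\varepsilon)\ge C^\varepsilon r_1.$$
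Otherwise select $r_2$.

On a concentrated table, the second test fails and $2L\le r_2\le C^{3\varepsilon}$. Assume now that the table is diffuse.

**Reliability.** The budget $r_2$ equals $C$ or satisfies Proposition 5(i). If the first test passes, then $D/\widehat D\in[1/2,3/2]$ and $\widehat a=a+o(1)$. This gives the lower condition on $r_1$ in Proposition 5(iii). The second test gives the upper condition.

**Overhead.** Proposition 5(iv) gives $r^\star\ge C^{-\varepsilon}F(\ell_k+a+\varepsilon)$. We use (2) with $y=1$ in three cases.

- If both tests pass, then $r_1\le C^{O(\varepsilon)}r^\star$.
- If only the first test passes, the same bound on $r_1$ holds, and $F(\ell_k+3\varepsilon)\lesssim C^\varepsilon r_1$. Hence $r_2\le C^{G(1,\gamma)+O(\varepsilon)}r^\star$.
- If the first test fails, then $D\le18/\sqrt s$, so $a\le\sqrt{\beta-\sigma}+o(1)$. Hence $r_2\le C^{G(1,\gamma+\sqrt{\beta-\sigma})+O(\varepsilon)}r^\star$.

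Letting $\varepsilon\to0$ completes the proof of Theorem 2. ∎

## 7 Discussion, Limitations, and Conclusion

The near-oracle behavior observed by Xie et al. cannot become a general guarantee for large taxonomies. In our regime, every one-call planner, including their bootstrap, is either unreliable on some table or has overhead $C^{1-o(1)}$. A different prior or more simulation does not change this.

When $\beta=0$, the failure is not caused by the near tie. On the hard table of Section 5.2, Proposition 5(ii) shows that budgets up to $r_0$ leave a top-$k$ category out of every report. Recounting the reported candidates exactly would not recover it.

**A stricter oracle.** Recovery need not be monotone in $r$, so the experiments of Xie et al. use the first budget from which all larger tested budgets succeed. Our upper bounds also hold against this larger benchmark. The lower bound in Theorem 1 holds against it when $\beta=0$, by Proposition 5(i).

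That lower bound also holds against it when $\beta>0$ and $n=C^{1+o(1)}$. On the table $P$, budgets above the range of Proposition 5(iii) report every height above $\ell+2\varepsilon$. A leader then loses at most $2\mu=C^{o(1)}$ rows in each of an expected $BC^{-\Omega(1)}$ chunks. This loss is $o(g)$, whereas its lead is $g-O(1)$.

**Limitations.** The results are asymptotic and worst-case. They give no numerical bound at $C=20$ and do not contradict the reported experiments. We assume exact labels, $n\ge C\ln^2C$ and $p_k\ge1/(2C)$. Theorem 2 uses random tie-breaking and does not cover $\sigma=\beta$.

The lower bounds concern a single budget fixed before execution. They do not apply to systems that revisit chunks or request the counts of named categories. In the regimes covered here, a system that wants reliable recovery at near-oracle cost needs some such additional ability, or further assumptions on the table.

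## A Sampling Estimates

We use two published facts.

- A hypergeometric count has moment generating function at most that of the corresponding binomial count (Hoeffding, 1963, Theorem 4).
- Multivariate hypergeometric vectors are negatively associated (Joag-Dev and Proschan, 1983). In particular, $\mathbb E\prod_jf_j(c_j)\le\prod_j\mathbb Ef_j(c_j)$ for nonnegative functions that are all nondecreasing or all nonincreasing.

The second fact applies to the counts within one sample, and to the counts of one category across the chunks.

**Proof of Lemma 3.** Put $m=un$ and $\nu=mp_j$. The Chernoff exponent for either tail at a count $c$ is at least
$$c\ln(c/\nu)-c+\nu\ge(\sqrt c-\sqrt\nu)^2.$$
At height $\ell_j\pm w$, the right side equals $uLw^2/2$. This proves (a).

For (b), the probability mass function $\pi$ satisfies
$$\frac{\pi(c+1)}{\pi(c)}=\frac{(N_j-c)(m-c)}{(c+1)(N-N_j-m+c+1)}.$$
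The numerator minus the denominator is $-N(c-\nu+O(1))$. Consider a window $|c-\nu|=O(\sqrt{\nu L})=o(\nu)$. There the denominator is $(1+o(1))\nu N$, because $N_j$ and $m$ are $o(N)$. Summing logarithms gives
$$\ln\frac{\pi(c)}{\pi(\lfloor\nu\rfloor)}=-(1+o(1))\frac{(c-\nu)^2}{2\nu}+o(1).$$
The variance is at most $\nu$, so the range $|c-\nu|\le2\sqrt\nu$ has mass between $3/4$ and $1$. Hence $\pi(\lfloor\nu\rfloor)=\Theta(\nu^{-1/2})$.

At height $\ell_j\pm w$ we have $(c-\nu)^2/(2\nu)=(1+o(1))uLw^2$. This proves the point estimate. Summing it over $\lceil\sqrt\nu\rceil$ consecutive counts bounds each tail from below. Summing it over a sufficiently wide window, and using (a) outside the window, bounds each tail from above. ∎

**Proof of Lemma 4.** Part (a) follows from Lemma 3(a) and a union bound.

Each quantity $V$ in part (b) is a sum of negatively associated indicators. Thus $\mathbb Ee^{\lambda V}\le\exp(E(e^\lambda-1))$. Taking $\lambda=\pm1$ bounds the probability of each deviation by $e^{-L^2}$. Counts take at most $n+1$ values, so only $C^{O(1)}$ events need to be considered. ∎

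## B Proof of the Budget Thresholds

### B.1 Always Reported or Never Reported

**Proof of (i).** By Lemma 3(b) and stochastic domination, the probability that some top-$k$ category falls below height $\ell_k-\gamma-\varepsilon$ in some chunk is at most
$$kBC^{-(\gamma+\varepsilon)^2+o(1)}=o(1).$$
By Lemma 4, every category at or above that height is reported. The top $k$ therefore keep their full counts, and no other score exceeds its full count. ∎

**Proof of (ii).** In the same way, with high probability category $k$ stays below height $\ell_k+\gamma+\varepsilon$ in every chunk. Each chunk has at least $r$ categories at or above that height. Thus $S_k=0$, while at least $k$ scores are positive. ∎

### B.2 Random Relabeling

The remaining parts compare two categories $i$ and $j$. Let $T=N_i+N_j$. A *$\theta$-relabeling* assigns each of their $T$ rows independently to $i$ with probability $(1+\theta)/2$, and otherwise to $j$. Given the partition of the rows, this makes the chunks independent.

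Fix the partition and the tie priorities. Changing one row from $j$ to $i$ cannot decrease $S_i$ or increase $S_j$. For fixed $T$ and fixed other categories, the probability that $i$ beats $j$ is therefore nondecreasing in $N_i-N_j$.

### B.3 Resolving the Gap

**Proof of (iii).** Let $x=\sup\{x':F(x')\ge r\}$ and $v=x-\ell_k$. The hypotheses give
$$\varepsilon-D\le v\le a-\varepsilon.$$
In particular, every $j>k$ has $\ell_j\le x-\varepsilon$. Fix $\eta>0$ sufficiently small in terms of $\varepsilon$ and $\beta$.

In (1), the top-$k$ terms sum to at most $k$, whereas $r\ge C^\varepsilon$. Every other term changes by a factor at least $C^{\varepsilon\eta/2}$ when the threshold moves by $\eta/2$ within $[x-\eta,x+\eta]$. Since $F(x+\eta/2)<r\le F(x-\eta/2)$, it follows that
$$F(x+\eta)\le C^{-\Omega(1)}r,\qquad F(x-\eta)\ge C^{\Omega(1)}r.$$
On the event of Lemma 4, each chunk thus reports every height at least $x+\eta$ and no height below $x-\eta$.

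We show that each pair $i\le k<j$ has $\Pr(S_i\le S_j)=C^{-\omega(1)}$. A union bound then finishes the proof.

*Separated pairs.* Suppose $\ell_i-\ell_j\ge3\eta$, and put $w=(x+\eta-\ell_i)_+$. Since $w\le(\gamma-\varepsilon+\eta+o(1))_+$ and $\beta>0$, the exponent $\beta-w^2$ is bounded below by a positive constant. Category $i$ is reported in $\gtrsim C^{\beta-w^2}$ chunks.

Also $x-\eta-\ell_j\ge w+\eta$, so $j$ is reported in $\lesssim1+C^{\beta-(w+\eta)^2}$ chunks. Each count of $i$ is at least $\mu/2$, and each count of $j$ is at most $2\mu$. Hence $S_i>S_j$.

If $D$ is bounded below, choose $3\eta$ below that bound. All pairs are then separated, and the tie rule plays no role.

*Close pairs.* Suppose $\ell_i-\ell_j<3\eta$ and ties are random. Then
$$D<3\eta,\qquad v\ge\varepsilon-3\eta,\qquad a\ge\varepsilon,\qquad BD^2=C^{a^2}.$$
Apply a $\theta$-relabeling with
$$\theta=\frac{N_i-N_j}{2T}=\Theta\!\left(\frac{\ell_i-\ell_j}{\ell_k}\right).$$
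We have $\theta^2T=\Omega(BLD^2)$. By Hoeffding's inequality, the new difference of sizes lies in $[0,N_i-N_j]$ except with probability $C^{-\omega(1)}$. By the monotonicity in Section B.2, the original failure probability is at most twice the relabeled one.

On the event just described, both new true heights are within $3\eta$ of $\ell_k$, and $F$ changes by at most $2$. We may apply Lemma 4 conditionally on the new sizes, and the reporting thresholds $x\pm\eta$ remain valid.

Now condition only on the counts and priorities of the other categories, and on the unordered pair of (count, priority) values of $i$ and $j$ in each chunk. Put $U_b=|A_b(i)-A_b(j)|$. The contributions of the chunks to $S_i-S_j$ are independent. They take values $\pm\xi_b$, where $\xi_b\ge0$ is determined by the conditioning, and have means
$$\xi_b\tanh(U_b\operatorname{artanh}\theta)\ge0.$$
Except with probability $C^{-\omega(1)}$, the conditioned data have two properties.

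1. Every $\xi_b$ is at most $2\mu$, and $\xi_b\ne0$ in $\lesssim C^{\beta-(v-4\eta)^2}$ chunks.
2. In $\gtrsim C^{\beta-(v+4\eta)^2}$ chunks, $\xi_b\ge\mu/2$ and $\theta U_b\ge D$.

The first property follows from Lemmas 3 and 4, since $\xi_b\ne0$ requires one of the two heights to reach $x-\eta$.

For the second, those lemmas give the stated number of chunks in which $i$ has height at least $x+\eta$. Given the new sizes and all counts of $i$, the counts of $j$ form a multivariate hypergeometric vector. In the selected chunks $i$ exceeds its mean, so the conditional mean of $j$ is at most its unconditional mean. The tail bound from the proof of Lemma 3(a) shows that $j$ reaches height $x-\varepsilon/2$ in each such chunk with probability $o(1)$.

By the exponential bound in the proof of Lemma 4, $j$ is below that height in a constant fraction of the selected chunks. These chunks report $i$ but not $j$, and they have $U_b=\Omega(\varepsilon L\ell_k)$. This proves the second property.

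Hoeffding's inequality bounds the conditional probability of $S_i\le S_j$ by $e^{-I}$, where
$$I=\frac{\bigl(\sum_b\xi_b\tanh(U_b\operatorname{artanh}\theta)\bigr)^2}{2\sum_b\xi_b^2}\gtrsim D^2C^{\beta-2(v+4\eta)^2+(v-4\eta)^2}\gtrsim C^{a^2-v^2-O(\eta)}.$$
Since $0\le v\le a-\varepsilon$, we have $a^2-v^2\ge\varepsilon^2$. Thus $I\ge C^{\Omega(1)}$ for small $\eta$. ∎

### B.4 Failing to Resolve the Gap

**Proof of (iv).** If $D\ge C^{-\varepsilon^2/4}$, then $a\ge\gamma-\varepsilon/\sqrt2-o(1)$, and (ii) applies with $\varepsilon/4$. We may therefore assume $D<C^{-\varepsilon^2/4}$.

Take $i=k$ and $j=k+1$, and set
$$\theta=\frac{N_i-N_j}{T}+\frac L{\sqrt T},\qquad\kappa=\theta L\sqrt\mu.$$
Then $\kappa^2\lesssim D^2+1/B\lesssim C^{a^2-\beta}$, and $\kappa=o(1)$.

With high probability, a $\theta$-relabeling increases $N_i-N_j$. By monotonicity, $R_X(r)$ is at most $o(1)$ plus the probability that the reducer ranks $i$ above $j$ after this relabeling. Under a $0$-relabeling, that probability is $1/2$ by symmetry. It suffices to show that the reports have nearly the same law under the two relabelings.

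Put $x=\ell_k+a+\varepsilon$. Condition on the counts of the other categories, which determine $T_b=A_b(i)+A_b(j)$. With high probability, every chunk has $\mu\le T_b\le4\mu$ and at least $r$ other categories of height at least $x$.

The reports then depend on the relabeling only through independent variables $V_b$. Here $V_b$ is the pair $(A_b(i),A_b(j))$ if either height is at least $x$, and a blank otherwise. Let $\pi_b$ be the conditional probability of a nonblank value under the $0$-relabeling. That relabeling leaves both true heights at $\ell_k+o(1)$, except with probability $C^{-\omega(1)}$. Lemma 3 therefore gives
$$\mathbb E\sum_b\pi_b\lesssim C^{\beta-(a+\varepsilon)^2}.$$

Under both relabelings, $|A_b(i)-A_b(j)|\le L\sqrt\mu$ except with probability $C^{-\omega(1)}$. Condition each chunk on this range. This preserves independence, changes both joint laws by $o(1)$, and increases each $\pi_b$ by at most a factor $1+o(1)$. On this range the likelihood ratio of a chunk is $1+O(\kappa)$, because
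$$(1+\theta)^{A_b(i)}(1-\theta)^{A_b(j)}=1+O(\kappa).$$

The nonblank values thus contribute $O(\kappa^2\pi_b)$ to the $\chi^2$ divergence between the two laws of $V_b$. The probability of a blank changes by $O(\kappa\min(\pi_b,1-\pi_b))$, so it also contributes $O(\kappa^2\pi_b)$.

Kullback–Leibler divergence is at most $\chi^2$ divergence and adds over independent chunks. Its expected total is therefore
$$\lesssim C^{a^2-(a+\varepsilon)^2}\le C^{-\varepsilon^2}.$$
Pinsker's inequality shows that the two laws of the reports are $o(1)$ apart in total variation. ∎
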